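# THE CUBE LAW OF MULTIWIDTH STATES: HOW MANY AVERAGES DOES A FORECASTER NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compact forecasters such as StateComp replace a long history by a few trailing averages of prescribed widths. We ask how much accuracy this replacement must lose, and how much is recovered by tuning the widths to the process. We answer both questions up to absolute constants for all nonnegative mixtures of AR(1) covariances, the class that arises when one readout serves phases and variables of differing persistence. Take $n$ observed cycles, $m\le n$ forecast cycles and $J\le n/32$ widths, and put $\Lambda=\log(1+\min\{m,J,n/J\})$. The optimal worst-case relative excess MSE is $\Theta(\Lambda^3/J^3)$ for a bank fixed in advance and $\Theta(\Lambda/J^3)$ for a tuned bank. The optimal rate is attained by an explicit bank that is refined at both ends of the window. With fixed decaying time bases, $O(\varepsilon^{-1/3}\log^3(1/\varepsilon))$ shared coefficients come within a factor $1+\varepsilon$ of the best linear forecast, whatever the history length and horizon.

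## 1 INTRODUCTION

A linear forecaster that maps $n$ observed cycles to $m$ future cycles has $nm$ coefficients. StateComp (Anonymous, 2026) obtains competitive accuracy with far fewer. It averages each phase over the latest $w$ cycles, for a few widths $w$, and passes these averages through a shared readout. A low-rank map corrects part of what remains.

Its analysis expresses the remaining risk through the distance between the optimal weights and the span of the averaging rules. That distance is evaluated for a static state and for one noisy AR(1) state observed four times. Its general size is left open. In particular, the analysis does not say how many widths are needed, where they belong, or whether a longer history requires more of them.

Two considerations suggest a pessimistic answer. Combinations of averages have piecewise constant weights, and $J$ constant pieces typically approximate a smooth function with squared error of order $J^{-2}$. Moreover, a shared readout faces unknown time scales across about $\log n$ octaves. We show that the true rate is cubic and uniform in $n$. The paper makes three contributions:

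- We construct a fixed bank and prove that its worst-case loss has the optimal order jointly in $J$, $m$ and $n$.
- We determine the corresponding rate for tuned widths. Tuning gains a factor of order $\Lambda^2$, which is bounded for one-step forecasts and reaches $\log^2J$ for long horizons.
- We extend both rates to a shared readout with $O(\log^2J)$ time bases and a low-rank correction.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

Let $(X_t)$ be a centered stationary series that follows one phase or contrast across cycles. We observe $z_k=X_{1-k}$ for $1\le k\le n$ and predict $X_1,\dots,X_m$, where $m\le n$. A *bank* $\mathcal W\subseteq\{1,\dots,n\}$ supplies the states

$$F_w=\frac1w\sum_{k=1}^w z_k,\qquad w\in\mathcal W.$$

Let $R_{\mathcal W}$ be the least horizon-averaged MSE of linear forecasts from these states. Let $R_*$ be the same quantity for forecasts from all of $z$. For a Gaussian series, $R_*$ is the Bayes risk. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

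### 2.2 POOLED SEASONAL DYNAMICS

We consider all covariances

$$\gamma(k)=\int_{[0,1]}\rho^{|k|}\,d\mu(\rho),\qquad 0^0=1,$$

where $\mu$ is a finite positive measure with $\mu([0,1))>0$. An atom at $0$ is observation noise, and an atom at $1$ is a permanent random level. The class also contains long-memory processes, such as ARFIMA$(0,d,0)$ with $0<d<1/2$.

Parameter sharing leads directly to this class. Suppose that each phase or variable is a noisy AR(1) state, as in Appendix B.3 of Anonymous (2026), with its own nonnegative correlation. The risk of a shared linear rule is linear in the covariance, so the pooled risk is the risk under a mixture. In that reading, $R_*$ is the risk of the best shared linear map.

The *loss* of a bank is

$$\mathcal L(\mathcal W,\mu)=R_{\mathcal W}/R_*-1.$$

## 3 METHODOLOGY

### 3.1 WIDTH ALLOCATION

We partition the lags into intervals, called *blocks*, and use the largest lag of each block as a width. The resulting states realize every weight vector that is constant on blocks.

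Fix $J\ge4$ and put $s=\lfloor m/J^3\rfloor$. Let $x_0$ be the least power of two that is at least $8\max\{s,J\}$. The *depth* of lag $k$ is $\min\{k,n+1-k\}$. The window has two sides, $k\le(n+1)/2$ and $k>(n+1)/2$. On each side, the *shell* $S_x$ contains the depths in $[x,2x)$, for $x=x_0,2x_0,4x_0,\dots$. We cut each edge and shell into blocks of the following length, allowing a shorter last block.

| Zone | Range | Block length |
|---|---|---|
| Edge | depth below $x_0$ | $\max\{1,\lfloor s/J\rfloor\}$ |
| Middle | shells with $x\le mJ$ | largest power of two at most $\max\{1,\min\{m,\ x/(J\lambda_x)\}\}$ |
| Outer | shells with $mJ<x\le mJ^3$ | $\lceil (x/J)\,(x/(mJ))^{1/3}\rceil$ |
| Core | shells with $x>mJ^3$ | one block for the entire zone |

Let $L$ be the number of middle scales $x$ that occur in the window. The fixed bank takes $\lambda_x=1/L$. The tuned bank adds to $\lambda_x$ a measure of the predictive weight near scale $x$, defined in Appendix B.2. Both banks have $O(J)$ widths.

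### 3.2 EXPRESSIVITY OF A MULTIWIDTH BANK

**Theorem 1** (Cube law). *Let $1\le m\le n$, $1\le J\le n/32$ and $\Lambda=\log(1+\min\{m,J,n/J\})$. Then*

$$\min_{|\mathcal W|\le J}\ \sup_\mu\ \mathcal L(\mathcal W,\mu)\asymp\frac{\Lambda^3}{J^3},\qquad\qquad \sup_\mu\ \min_{|\mathcal W|\le J}\ \mathcal L(\mathcal W,\mu)\asymp\frac{\Lambda}{J^3}.$$

*Both upper bounds hold for every $J\le n$.*

Informally, two powers of $J$ come from smoothness, since the optimal weights turn out to be nonnegative and convex in the lag. The third comes from cancellation. The error within each block sums to zero, so different blocks contribute almost orthogonally. Only about $\Lambda$ octaves compete for resolution. Appendix A establishes the shape of the optimal weights, and Appendices B and C prove the upper and lower bounds.

### 3.3 SHARED READOUT, CORRECTION RANK, AND MODEL CAPACITY

Now take $q$ independent Gaussian directions with a common $\mu$, and stack their histories in $z$. The comparison class of Anonymous (2026, Appendix B.1) is

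$$\widehat y=(I_q\otimes\Phi CA)z+Kz,\qquad \operatorname{rank}K\le r<q.$$

Here $A$ forms the states of $\mathcal W$, the matrix $\Phi\in\mathbb R^{m\times d}$ holds fixed time bases, and $C,K$ are learned. Let $\mathcal L_r(\mathcal W,\Phi,\mu)$ be the least relative excess over the Bayes risk in this class.

**Theorem 2** (Shared transfer). *For every $\Phi$,*

$$\mathcal L_r(\mathcal W,\Phi,\mu)\ge(1-r/q)\,\mathcal L(\mathcal W,\mu).$$

*For the bases $\phi_j(h)=\exp[-(e^{j/\sqrt d}-1)(h-1)/m]$ with $0\le j<d$,*

$$\mathcal L_r(\mathcal W,\Phi,\mu)\le\mathcal L(\mathcal W,\mu)+O(e^{-\sqrt d}).$$

Appendix D gives the proof. With $d=1+\lceil9\log^2J\rceil$ and $r\le q/2$, both rates of Theorem 1 therefore hold for this class.

Taking $r=0$ and $J\asymp\varepsilon^{-1/3}\log(1/\varepsilon)$ gives loss at most $\varepsilon$ with

$$dJ=O\big(\varepsilon^{-1/3}\log^3(1/\varepsilon)\big)$$

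learned coefficients, independently of $n$, $m$, $q$ and $\mu$. If this $J$ exceeds $n$, use every width.

## 4 RELATED WORK

**Forecasting from trailing averages.** The closest earlier comparisons measure a moving average, or a combination of a few, against exponential smoothing in the local level model (Johnston et al., 1999; Boylan & Johnston, 2003). The heterogeneous autoregression of Corsi (2009) is a bank with widths $1,5,22$, and Hwang & Shin (2014) study an infinite-order version. Corillon et al. (2026) learn the aggregation of lags and bound the estimation error. Equal allocation across octaves is a common design for convolutional and delay memories (Li et al., 2023; Uribarri, 2026). We know of no earlier minimax approximation rate for banks of averages, whether fixed or tuned.

**Prediction theory and other summaries.** Granger (1980) derived long memory from aggregated AR(1) series. The coefficient signs in Appendix A.1 are classical (Kaluza, 1928; see Inoue, 2008, for this covariance class). The alternating expansion in Appendix A.2 is due to Inoue & Kasahara (2006). Spectral filters (Hazan et al., 2017) and exponential summaries (Cao, 2026) can converge much faster in their own settings, and our lower bounds concern trailing averages only. Graded partitions are standard in nonlinear approximation (DeVore, 1998). Our time bases use the geometric nodes of Newman (1964). The rank inequality in Theorem 2 follows the argument of Anonymous (2026, Proposition 1).

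## 5 ABLATION ANALYSIS

We report no experiments. Instead, we prove that two natural simplifications of the bank lose the optimal rate.

**Geometric widths.** Let $n\ge32N$, and suppose that every interval $(x,2x]$ contains at most $N$ widths. Apply Proposition 5 with $L=1$ and $\Delta_1=\lfloor\min\{2m,n/(16N)\}\rfloor$. Its hypothesis holds because $N\Delta_1\gtrsim m$, so the worst-case loss is $\gtrsim N^{-3}$.

The dyadic bank $1,2,4,\dots$ thus has worst-case loss bounded away from zero. The bank $\{\lfloor n^{j/J}\rfloor:1\le j\le J\}$, with $J\le n/32$, has worst-case loss $\gtrsim\min\{1,(\log n)/J\}^3$, which deteriorates as the history grows.

**No refinement at the oldest lags.** Let $m=1$, $n\ge3$, $\rho=1-1/n$ and $\mu=\delta_\rho+\delta_1$. For $\Sigma=(\rho^{|j-k|})$ we have

$$\Sigma^{-1}\mathbf 1=(1,1-\rho,\dots,1-\rho,1)^\top/(1+\rho).$$

The normal equations give the optimal weights

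$$b=\rho e_1+c\,\Sigma^{-1}\mathbf 1,\qquad c=\frac{1-\rho}{1+\mathbf 1^\top\Sigma^{-1}\mathbf 1}\ge\frac1{4n}.$$

Hence $b_n-b_{n-1}\gtrsim1/n$. A bank that omits the width $n-1$ must weight these two lags equally. Since $\Sigma\succeq\frac{1-\rho}2I$ and $R_*\le2(1-\rho)$, its loss is $\gtrsim n^{-2}$. When $32J\le n=o(J^{3/2})$, every rate-optimal fixed bank for one-step forecasts must therefore eventually contain the width $n-1$.

## 6 CONCLUSION

Over all nonnegative AR(1) mixtures, the worst-case loss of the best multiwidth bank falls with the cube of its size, up to logarithms that we determine exactly. Longer histories do not require more widths, and tuning improves the worst case by a factor of order $\Lambda^2$.

These are population results for linear readouts. They do not cover estimation error, oscillating correlations, or StateComp's filtering, median and boundary terms. The constants are not optimized, so the results do not rank particular four-width banks.

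## A THE SHAPE OF THE OPTIMAL PREDICTOR

Write $\|e\|_\gamma^2=\sum_{j,k}e_je_k\gamma(j-k)$. When a spectral density $f$ exists, we normalize it so that $\|e\|_\gamma^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat e|^2f$. Let $b^h\in\mathbb R^n$ be the optimal weights for $X_h$, and let $R_n(h)$ be their risk. Any weights $w$ then have risk $R_n(h)+\|w-b^h\|_\gamma^2$.

### A.1 A DENSE FAMILY OF PROCESSES

For $\tau\ge1$ and $\theta=1-1/\tau$, put

$$H_\tau(\zeta)=\frac{1-\zeta}{1-\theta\zeta}=1-\sum_{k\ge1}\tau^{-1}\theta^{k-1}\zeta^k.$$

Call a process *regular* if $f(\omega)=|D(e^{i\omega})|^{-2}$, where $D=\epsilon_0+\sum_{i=1}^N\epsilon_iH_{\tau_i}$ and all $\epsilon_i>0$. Write

$$D=D(0)-\sum_{k\ge1}a_k\zeta^k,\qquad a_k=\sum_i\epsilon_i\tau_i^{-1}\theta_i^{k-1},\qquad 1/D=\sum_{j\ge0}\psi_j\zeta^j.$$

The sequence $a$ is nonnegative, nonincreasing and convex.

**Proposition 1** (Regular processes). *A regular process is a finite mixture on $[0,1)$, and its sequence $\psi$ is nonnegative, nonincreasing and summable. Every finite mixture on $[0,1)$ with an atom at $0$ is regular.*

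*Proof.* Merge equal $\tau_i$. In the variable $t=1/\zeta$,

$$D=D(0)-\sum_i\frac{\epsilon_i(1-\theta_i)}{t-\theta_i}.$$

This function increases between its poles and equals $\epsilon_0>0$ at $t=1$. Its $N$ zeros $\rho_i$ therefore lie in $(0,1)$, and $1/D=\psi_0+\sum_ic_i/(t-\rho_i)$ with $c_i>0$. Since $D>0$ for $t<0$, letting $t\uparrow0$ gives $\psi_0\ge\sum_ic_i/\rho_i$. Thus $\psi_j=\int\rho^j\,d\nu$ for a finitely supported positive measure $\nu$ on $[0,1)$. Consequently $\gamma(k)=\sum_j\psi_j\psi_{j+k}=\int\rho^kD(\rho)^{-1}d\nu$ for $k\ge0$, with $D$ evaluated at $\zeta=\rho$.

Conversely, let $\mu$ have atoms $0=\rho_0<\dots<\rho_N$ with masses $\mu_i$. The function

$$\sum_i\frac{\mu_i(1-\rho_i^2)}{(1-\rho_i\zeta)(1-\rho_i/\zeta)}$$

is positive at $0$. For $i\ge1$, it tends to $-\infty$ on the left of $\rho_i$ and to $+\infty$ on the right. It therefore has zeros $\theta_i\in(\rho_{i-1},\rho_i)$. Together with their reciprocals, these are all of its $2N$ zeros. Hence $f=|D|^{-2}$ with $D=c\prod_{i\ge1}(t-\rho_i)/(t-\theta_i)$ and $c>0$. Interlacing makes every residue negative, and the value at $t=1$ is positive. This is the required form. □

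Every admissible $\mu$ is a weak limit of such mixtures, and its covariance matrices are nonsingular. The loss of each of the finitely many banks therefore converges along the limit. It suffices to prove upper bounds for regular processes, and we assume regularity from now on.

The function $V(t)=\gamma(0)-\gamma(t)$ is nondecreasing and concave on $t\ge0$, with $V(0)=0$. Predicting $X_h$ by $X_0$ has risk $2V(h)$. Observing the past of every AR(1) component separately still leaves risk $V(2h)$. Therefore

$$V(h)\le R_n(h)\le2V(h),\qquad V(m)/2\le R_*\le2V(m).\tag{1}$$

### A.2 POSITIVITY AND CONVEXITY

Let $\varepsilon_t$ be the unit-variance innovations. Expanding $1-D(\zeta)\sum_{j<h}\psi_j\zeta^j$ gives the infinite-past prediction formula

$$X_h=\sum_{j<h}\psi_j\varepsilon_{h-j}+\sum_{k\ge1}p^h_kX_{1-k},\qquad p_k^h=\sum_{j<h}\psi_ja_{h-1-j+k}.\tag{2}$$

Setting $\zeta=1$ in the expansion shows that $\sum_kp_k^h\le1-\epsilon_0\psi_0<1$.

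**Proposition 2** (Shape of the weights).

*(a) The weights $b^h$ are nonnegative and sum to at most one. Both $b^h$ and $b^h-p^h$ are convex on $\{1,\dots,n\}$.*

*(b) Coordinatewise, $b^{h+h'}\le b^h+b^{h'}$.*

*(c) The error $\xi=X_h-\sum_kb_k^hz_k$ satisfies $\mathbb E[\xi X_t]\ge0$ for every $t$.*

*Proof.* The first sum in (2) is orthogonal to the window and has nonnegative covariance with every $X_t$. By time reversal, the same kind of decomposition holds for each variable older than the window.

Start from (2), and repeatedly substitute these decompositions for all variables outside the window. Every coefficient is nonnegative, the total weight on the $X_t$ never exceeds one, and the weight outside the window decays geometrically. In the limit, $X_h$ is a combination of window values plus an error orthogonal to the window. The combination must be $b^h$, and the error satisfies (c). Moreover, $b^h$ equals $p^h$ plus a nonnegative combination of sequences $(p^t_k)_{k\le n}$ and their reversals. Each of these is convex, which proves (a).

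For (b), monotonicity of $a$ and $\psi$ gives

$$p_k^{h+h'}=\sum_{j<h}\psi_ja_{h+h'-1-j+k}+\sum_{j<h'}\psi_{h+j}a_{h'-1-j+k}\le p_k^h+p_k^{h'}.$$

Projecting (2) onto the window gives $b^h=\sum_kp_k^hc^{(k)}$, where $c^{(k)}$ is the weight vector of the projection of $X_{1-k}$. It is a unit vector for $k\le n$, and it is nonnegative for $k>n$ by (a) and time reversal. □

### A.3 TRIMMING, TAIL WEIGHT, AND BLOCK ERRORS

Put $\alpha=1-\rho$ and

$$u(\Delta)=\int\min\{1/\alpha,\ \alpha\Delta^2\}\,d\mu.$$

This function is nondecreasing, and $u(c\Delta)\le c^2u(\Delta)$ for $c\ge1$. Summing geometric series under the integral gives

$$\sum_{j\ge0:\ 2^j\le m}\frac{u(2^j)}{2^j}\lesssim\int\min\{1,\alpha m\}\,d\mu\lesssim V(m).\tag{3}$$

In particular, $u(\Delta)/\Delta\lesssim V(m)$ for $1\le\Delta\le m$. The AR(1) density $f_\rho=(1-\rho^2)/(\alpha^2+\rho|1-e^{i\omega}|^2)$ satisfies

$$\frac{\alpha}{\alpha^2+\omega^2}\le f_\rho\le\frac2\alpha,\qquad |1-e^{i\omega}|^2f_\rho\le4\alpha.\tag{4}$$

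**Proposition 3** (Trimming and tail weight).

*(a) For $n\ge2$, $R_{n-1}(h)\le R_n(h)+2V(h)/(n-1)$.*

*(b) For an integer $1\le\Delta\le n$, the tail $T(\Delta)=\sum_{k\ge\Delta}b_k^h$ satisfies $T(\Delta)^2u(\Delta)\lesssim hV(h)$.*

*Proof.* Write $b=b^h$.

(a) The normal equation at lag one is $\sum_kb_k\gamma(k-1)=\gamma(h)$. Since $\sum_k b_k\le1$, it gives $\sum_kb_kV(k-1)\le V(h)$.

Choose $i$ uniformly from $\{1,\dots,n-1\}$, and move each weight at a lag $k>i$ to lag $k-1$. The covariance of the forecast with $X_h$ cannot decrease. Two lags at distance $\ell$ move one step closer with probability $\ell/(n-1)$, and concavity gives $\ell[V(\ell)-V(\ell-1)]\le V(\ell)$. The expected increase in the variance of the forecast is thus at most

$$\frac1{n-1}\sum_{j,k}b_jb_kV(|j-k|)\le\frac1{n-1}\sum_{j,k}b_jb_k[V(j-1)+V(k-1)]\le\frac{2V(h)}{n-1}.$$

(b) Let $\xi_j$ be $\xi$ shifted $j$ steps into the past. For $h\le j<n$, the variable $X_{h-j}$ lies in the window. Proposition 2 then gives $\mathbb E[\xi\xi_j]\le\mathbb E[\xi X_{h-j}]=0$. Hence

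$$\mathbb E\Big(\sum_{j=0}^{\Delta-1}\xi_j\Big)^2\le\Delta(2h-1)R_n(h)\le4\Delta hV(h).$$

We bound the left side from below using the frequencies $[0,\pi/\Delta]$. There $|\sum_{j<\Delta}e^{ij\omega}|\ge2\Delta/\pi$, and $f\gtrsim u(\Delta)$ by (4). The error filter satisfies

$$\Big|1-\sum_kb_ke^{i(h+k-1)\omega}\Big|\ge\sum_kb_k\big[1-\cos((h+k-1)\omega)\big].$$

The mean of the right side over this interval is at least $(1-1/\pi)T(\Delta)$. By Jensen's inequality, the variance above is $\gtrsim\Delta\,u(\Delta)T(\Delta)^2$. □

**Proposition 4** (Block errors). *Let $e=\sum_Be_B$, where the $e_B$ are supported on disjoint intervals $B$ and each sums to zero. Then*

$$\|e\|_\gamma^2\lesssim\sum_B\|e_B\|_2^2\,u(|B|).$$

*Proof.* Fix $\rho$ and split the blocks according to whether $|B|>1/\alpha$. By (4), the long blocks together have squared $f_\rho$-norm at most $(2/\alpha)\sum\|e_B\|_2^2$. The partial sums of each $e_B$ are supported in $B$ and have Euclidean norm at most $|B|\|e_B\|_2$. By the last inequality in (4), the short blocks together have squared $f_\rho$-norm at most $4\alpha\sum|B|^2\|e_B\|_2^2$. Combine the two parts and integrate over $\mu$. □

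## B UPPER BOUNDS

Let $4\le J\le n$, and use the partition of Section 3.1. By (1), we need blockwise constant weights with average excess risk $\lesssim V(m)\Lambda^3/J^3$ for the fixed bank and $\lesssim V(m)\Lambda/J^3$ for the tuned bank.

### B.1 SMOOTHING THE WEIGHTS

Put $n'=n-2s\ge n/2$. For each $h\le m$, let $b$ be the optimal weights for the window of length $n'$, extended by zero. Let $\kappa$ be the law of the sum of two independent uniform variables on $\{0,\dots,s\}$, and set $\beta=b*\kappa$.

Then $\beta$ is nonnegative, is supported in $\{1,\dots,n\}$, and has mass at most one. It is convex on the lags of depth greater than $2s$. Everywhere, $|\beta_{k+1}-\beta_k|\le(s+1)^{-2}$.

By Proposition 3(a), shortening the window adds at most $4sV(m)/n'$ to the risk. Delaying $b$ by $j\le2s$ lags adds

$$2\sum_kb_k[V(h+k-1+j)-V(h+k-1)]\le2[V(h+2s)-V(h)].$$

Risk is convex in the weights, so this bound also applies to $\beta$. Finally,

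$$\sum_{h=1}^m[V(h+2s)-V(h)]=\sum_{i=1}^{2s}[V(m+i)-V(i)]\le2sV(m).$$

The average excess risk of $\beta$ is therefore $\lesssim sV(m)/m\le V(m)/J^3$. By the triangle inequality in $\|\cdot\|_\gamma$, it remains to approximate $\beta$.

Let $M_x=M_x(h)$ be the mass of $\beta$ at depths in $[x/2,4x)$, so that $\sum_xM_x\le3$. For $k\in S_x$, the sequence $\beta$ is nonnegative and convex on $[k-x/2,k+x/2]$, where its mass is at most $M_x$. Its central value is at most its mean there. A slope of modulus $\sigma$ at $k$ forces mass at least $\sigma x^2/8$ on one side. Thus

$$\beta_k\le M_x/x,\qquad|\beta_{k+1}-\beta_k|\le8M_x/x^2\qquad(k\in S_x).\tag{5}$$

Since $2s\le x/4$, the mass of $\beta$ at lags $k\ge x/2$ is at most $T(x/4)$, the tail of $b$. Proposition 3(b) gives

$$M_x\le T(x/4),\qquad T(x/4)^2u(x)\lesssim mV(m).\tag{6}$$

### B.2 THE TUNED ALLOCATION AND THE NUMBER OF WIDTHS

Put $\bar M_x=(m^{-1}\sum_hM_x(h)^2)^{1/2}\le1$. The tuned bank uses $\lambda_x=1/L+\bar M_x$. We first show that $\sum_x\bar M_x\lesssim1$.

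By Proposition 2(b), $M_x(h)$ is subadditive in $h$. Summing $M_x(h)\le M_x(j)+M_x(h-j)$ over $1\le j<h$ gives $(h+1)M_x(h)\le2\sum_{j\le h}M_x(j)$. For $2^i\le h<2^{i+1}$ and $h\le m$, it follows that

$$M_x(h)\le A_{x,i}:=2^{1-i}\sum_{j<2^{i+1},\ j\le m}M_x(j),\qquad\sum_xA_{x,i}\le12.$$

Hence $\sum_x\bar M_x\le\sum_{2^i\le m}(2^i/m)^{1/2}\sum_xA_{x,i}\lesssim1$.

Since $x_0\ge\max\{J,m/J^3\}$, the middle scales span a ratio of at most $\min\{n/J,m,J^4\}$. Thus $L\lesssim\Lambda\lesssim J$. The block counts are as follows.

- The edges have $O(J)$ blocks.
- A middle shell has $O(1+x/m+J\lambda_x)$ blocks. These counts sum to $O(J)$.
- An outer shell has $O(Jt^{-1/3})$ blocks, where $t=x/(mJ)\in(1,J^2]$. These counts also sum to $O(J)$.

Both banks therefore have at most $C_0J$ widths, for an absolute constant $C_0$.

### B.3 THE APPROXIMATION ERROR

Outside the core, replace $\beta$ by its block averages and apply Proposition 4. Blocks of length one contribute nothing. By (5), a shell with block length $\Delta_x\ge2$ contributes at most a constant times

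$$M_x^2\,\Delta_x^2\,x^{-3}\,u(\Delta_x).\tag{7}$$

**Edges.** If the block length $\Delta$ is at least two, then $x_0<16s$ and $\Delta\le s/J$. By (3), the contribution is

$$\lesssim s(\Delta/s^2)^2u(\Delta)=(\Delta/s)^3\,u(\Delta)/\Delta\lesssim V(m)/J^3.$$

**Middle shells.** When $\Delta_x\ge2$, we have $\Delta_x\le m$ and $t_x:=J\Delta_x/x\le1/\lambda_x\le L$. Average (7) over $h$ and group the shells by block length. This gives

$$\frac1{J^3}\sum_{\Delta=2,4,\dots\le m}\frac{u(\Delta)}\Delta\sum_{x:\ \Delta_x=\Delta}\bar M_x^2t_x^3.$$

Within one group, the $t_x$ are distinct terms of a geometric sequence with ratio two, and each is at most $L$. For the fixed bank, the inner sum is at most $\sum t_x^3\le2L^3$. For the tuned bank, $\bar M_xt_x\le1$, so the inner sum is at most $\sum t_x\le2L$. By (3), the contributions are $\lesssim V(m)L^3/J^3$ and $\lesssim V(m)L/J^3$, respectively.

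**Outer shells.** With $t=x/(mJ)$, we have $\Delta_x\le2xt^{1/3}/J\le2x$. By (6), the quantity (7) is

$$\lesssim\frac{mV(m)\,t^{2/3}}{J^2x}=\frac{V(m)}{J^3}\,t^{-1/3}.$$

The sum over outer shells is $\lesssim V(m)/J^3$.

**Core.** Treat each side separately, and let $x_*$ be its first core scale. Since $J\ge4$, we have $x_0\le mJ^3$, so $S_{x_*/2}$ is a full shell outside the core. Spread the core mass of this side uniformly over that shell. The weights remain constant on blocks.

Let $P_x$ be the uniform distribution on $S_x$, and let $c_x$ be the mass of $\beta$ at depths at least $x$ on this side. The resulting error telescopes as $\sum_{x\ge x_*}e_x$, where

$$e_x=\beta\mathbf 1_{S_x}+c_{2x}P_x-c_xP_{x/2}.$$

Each $e_x$ sums to zero and is supported on at most $2x$ consecutive lags. The shell $S_x$ is full whenever $c_{2x}>0$, so (5) and (6) give $\|e_x\|_\infty\lesssim T(x/4)/x$. Proposition 4 and (6) then give $\|e_x\|_\gamma^2\lesssim mV(m)/x$. These norms sum geometrically, so the squared core error is $\lesssim mV(m)/x_*\le V(m)/J^3$.

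This proves both upper bounds with $C_0J$ widths. For a budget $J\ge4C_0$, run the construction with $\lfloor J/C_0\rfloor$, which changes $\Lambda$ by at most a constant factor. For smaller budgets, the bank $\{1\}$ has loss at most one, because its risk at horizon $h$ is at most $2V(h)\le2R_n(h)$. □

## C LOWER BOUNDS

The hard process spreads its predictive weight evenly over $L$ octaves. It also carries noise with spectrum proportional to $1/\omega$, placed at the frequencies that detect step errors in those octaves.

### C.1 A MULTISCALE CONSTRUCTION

**Proposition 5** (Hard process). *Let $N,L\ge1$ and $\Delta_1\ge2$ be integers. Put $\Delta_l=2^{l-1}\Delta_1$ and $x_l=8N\Delta_l$ for $1\le l\le L$. Suppose that*

$$2x_L\le n,\qquad\Delta_L\le C_1\min\{m,\ x_1^3/m^2\}.$$

*Then there is a regular process for which every bank with at most $LN$ widths in $(x_1,2x_L]$ has loss at least $c/(L^2N^3)$. The constant $c>0$ depends only on $C_1$.*

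*Proof.* Implied constants in this proof may depend on $C_1$. Put

$$\epsilon_l=\frac{\max\{1,m/x_l\}}L,\qquad\eta=\sum_{l=1}^L\epsilon_l,\qquad U=\frac1{\eta^2\Delta_L}.$$

Since $1\le\eta\le\max\{1,m/x_1\}$, the hypothesis gives

$$\eta^2\Delta_L\lesssim\min\{m,x_1\}.\tag{8}$$

Take the regular process defined by

$$D=1+\sum_l\epsilon_lH_{x_l}+\eta\sum_l\sqrt{\Delta_L/\Delta_l}\,H_{\Delta_l}+\eta\sqrt{\Delta_1\Delta_L}\,H_1.$$

**Spectrum.** For $0\le\omega\le\pi$, every $H_\tau(e^{i\omega})$ lies in the closed fourth quadrant and has modulus $\asymp\min\{1,\tau\omega\}$. So $|D|$ is comparable to the sum of the moduli of its terms. Summing the geometric series gives

$$|D(e^{i\omega})|\lesssim\eta\big(1+\sqrt{\Delta_L\omega}+\sqrt{\Delta_1\Delta_L}\,\omega\big).$$

The reverse bound holds for $\omega\ge1/x_1$. Indeed, the first sum in $D$ then supplies $\eta$. The square-root term dominates only when $1/\omega\in[\Delta_1,\Delta_L]$, and in that range some $\Delta_l$ is comparable to $1/\omega$.

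Define $Q_l=(\Delta_l^{-1}+\Delta_l|1-e^{i\omega}|^2)^{-1}$. Then

$$\int Q_l\lesssim1,\qquad\sum_lQ_l\asymp\min\{\Delta_L,\ 1/\omega,\ 1/(\Delta_1\omega^2)\}.$$

Thus $f\gtrsim U\sum_lQ_l$ everywhere, and $f\lesssim U\sum_lQ_l$ for $\omega\ge1/x_1$. Also $f\le1$, because $\operatorname{Re}D\ge1$. With (8), we obtain

$$f\gtrsim U\sum_lQ_l,\qquad R_*\le\gamma(0)\lesssim1/x_1+UL\lesssim UL.\tag{9}$$

**Curvature.** The inequality $H_\tau(1-1/m)\le\min\{1,\tau/m\}$ and (8) give $D(1-1/m)\lesssim1+\eta\Delta_L/m\lesssim1$. Since $\psi$ is nonincreasing,

$$3\sum_{j\le m/2}\psi_j\ge\sum_{j\ge0}\psi_j(1-1/m)^j=\frac1{D(1-1/m)}\gtrsim1.$$

Let $\bar p$ and $\bar b$ be the averages of $p^h$ and $b^h$ over $h\le m$. By (2), $\bar p$ is a nonnegative combination of sequences $\theta^{k-1}$. For $\theta=1-1/x_l$, the coefficient is at least

$$\frac{\epsilon_l}m\sum_{j<m}\psi_j(1-\theta^{m-j})\gtrsim\frac{\epsilon_l}m\min\{1,m/x_l\}=\frac1{Lx_l}.$$

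By Proposition 2(a), $\bar b-\bar p$ is convex. The second differences of $\bar b$ within $(x_l,2x_l]$ are therefore at least some $\chi_l\asymp1/(Lx_l^3)$.

**Detecting the step error.** Let $\bar w$ be the horizon average of the bank's optimal weights, and put $e=\bar b-\bar w$. Jensen's inequality gives $R_{\mathcal W}-R_*\ge\|e\|_\gamma^2$.

At least half of the intervals $(x_l,2x_l]$ contain at most $2N$ widths. Cut such an interval into $8N$ cells of length $\Delta_l$, and discard the cells that contain a width. The first differences of $\bar b$ increase by at least $\chi_l$ per step. Those of modulus below $\chi_lN\Delta_l$ thus occupy at most $2N\Delta_l$ consecutive positions. Discard the at most $2N+1$ cells that meet these positions.

At least $N$ cells remain, and we keep exactly $N$. On each of them, $\bar w$ is constant and $\bar b$ is monotone with slope of modulus $\gtrsim1/(Lx_l^2)$.

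Number the points of each kept cell by $j=1,\dots,\Delta_l$, and set $\varphi_j=\pm\sin(2\pi(j-\frac12)/\Delta_l)$. Use the plus sign where $\bar b$ decreases, and set $\varphi=0$ outside the kept cells. Pairing $j$ with $\Delta_l+1-j$ gives

$$\langle e,\varphi\rangle\gtrsim\frac{N\Delta_l^2}{Lx_l^2}\asymp\frac1{LN}.$$

The first differences $\nabla\varphi$ are $O(1/\Delta_l)$, including at cell boundaries. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\langle e,\varphi\rangle^2\le\Big(\frac1{2\pi}\int|\widehat e|^2Q_l\Big)\Big(\frac{\|\varphi\|_2^2}{\Delta_l}+\Delta_l\|\nabla\varphi\|_2^2\Big)\lesssim N\int|\widehat e|^2Q_l.$$

Hence $\int|\widehat e|^2Q_l\gtrsim1/(L^2N^3)$ for at least $L/2$ values of $l$. By (9), $\|e\|_\gamma^2\gtrsim UL/(L^2N^3)\gtrsim R_*/(L^2N^3)$. □

### C.2 CHOOSING THE SCALES

Assume $n\ge32J$. Put $\nu=\min\{m,J,n/J\}$ and

$$L_0=\max\{1,\lfloor\tfrac14\log_2(\nu/16)\rfloor\},\qquad N=\lceil J/L_0\rceil,\qquad\bar\Delta=\min\{2m,\ n/(16J)\}.$$

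Then $L_0\asymp\Lambda$, $N\le J$ and $N\asymp J/\Lambda$. We also have $2^{L_0}\le\min\{\bar\Delta,2J^{1/4}\}$. Because $m\le n$, we have $J\bar\Delta\ge m/16$.

Consider the $L_0$ largest powers of two that do not exceed $\bar\Delta$. Each such $\Delta$ exceeds $\bar\Delta2^{-L_0}\ge1$, so it is at least two. The scale $x=8N\Delta$ satisfies $2x\le n$ and

$$x^3\gtrsim J^{9/4}\bar\Delta^3/L_0^3\gtrsim J^2\bar\Delta^3\gtrsim m^2\bar\Delta.$$

Proposition 5 therefore applies, with an absolute $C_1$, both to all these scales together and to any one of them.

**Tuned banks.** Use all $L_0$ scales. Since $L_0N\ge J$, a single process forces loss $\gtrsim1/(L_0^2N^3)\asymp\Lambda/J^3$ on every bank with at most $J$ widths.

**Fixed banks.** Given a bank with at most $J$ widths, one of the $L_0$ disjoint intervals $(x,2x]$ contains at most $N$ of them. Using that scale alone gives loss $\gtrsim N^{-3}\asymp\Lambda^3/J^3$.

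This completes the proof of Theorem 1. □

## D CORRECTION RANK AND TIME BASES

We prove Theorem 2.

**Lower bound.** Let $B$ have rows $b^1,\dots,b^m$, and let $G$ be the history covariance of one direction. For fixed $C$, put $Z=(B-\Phi CA)G^{1/2}$. Each singular value of $Z$ occurs $q$ times in $I_q\otimes Z$. By best-rank approximation (Eckart & Young, 1936), the optimal correction leaves total excess

$$q\|Z\|_F^2-r\sigma_1(Z)^2\ge(q-r)\|Z\|_F^2\ge(q-r)\,m\,(R_{\mathcal W}-R_*).$$

Dividing by the total Bayes risk $qmR_*$ gives the claim.

**Upper bound.** Take $K=0$ and consider one direction. By continuity, we may assume that the process is regular. Let $\widehat y\in\mathbb R^m$ be the best forecast from the bank, and let $\Pi$ be the orthogonal projector onto the columns of $\Phi$. The forecast $\Pi\widehat y$ belongs to the class, and its total risk is $mR_{\mathcal W}+\mathbb E\|(I-\Pi)\widehat y\|^2$.

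Write $X$ as a sum of independent AR(1) components $X^{(\rho)}$, and put $v_\rho=(\rho,\dots,\rho^m)$. Then $\widehat y$ is the coordinatewise projection of $\sum_\rho v_\rho X_0^{(\rho)}$ onto the states, so

$$\mathbb E\|(I-\Pi)\widehat y\|^2\le\int\|(I-\Pi)v_\rho\|^2\,d\mu.$$

By (1), it suffices to show that

$$\|(I-\Pi)v_\rho\|^2\lesssim me^{-\sqrt d}(1-\rho^m).\tag{10}$$

The case $\rho=0$ is trivial. Otherwise write $\rho=e^{-(t-1)/m}$ with $t\ge1$. If $t>e^{\sqrt d}$, then $\|v_\rho\|^2\le m/(2(t-1))$ and $1-\rho^m\gtrsim1$, which gives (10).

If $t\le e^{\sqrt d}$, put $t_j=e^{j/\sqrt d}$, $g=e^{-t/m}$ and $g_j=e^{-t_j/m}$. Insert the weight $e^{-2k/m}$, which is at least $e^{-2}$ for $k<m$. Cauchy's determinant formula then gives

$$\|(I-\Pi)v_\rho\|^2\le e^2\min_c\sum_{k\ge0}\Big(g^k-\sum_jc_jg_j^k\Big)^2=\frac{e^2}{1-g^2}\prod_{j=0}^{d-1}\Big(\frac{g-g_j}{1-gg_j}\Big)^2.$$

The prefactor is $O(m)$. Each ratio has modulus

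$$\frac{\sinh(|t-t_j|/2m)}{\sinh((t+t_j)/2m)}\le\frac{|t-t_j|}{t+t_j}\le1.$$

For $j=0$, this modulus is at most $\min\{1,t-1\}\lesssim1-\rho^m$. At least $\sqrt d-2$ other nodes satisfy $|\log(t/t_j)|\le1$, and each of them gives modulus below $1/2$. The product is therefore $\lesssim4^{-\sqrt d}(1-\rho^m)$, which proves (10). □
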